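\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Fone}{\mathrm{F1}}

\title{The Price of Class Weighting in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much macro-averaged F1 score is lost by using class weights, the standard remedy for imbalanced data. Over all distributions with Bayes score at least $F$ and imbalance ratio at most $\rho$, the worst-case score of the best class weighting is, up to universal constants,
\[
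\max\left\{\frac{F}{\log(e\rho/F)},\ \frac{F^2}{\log(e/F)}\right\}.
\]
The best weighting at most doubles the Bayes error $1-F$, and the factor two is sharp. For $C$ classes with known conditional probabilities, the best weighting can be approximated within a factor $O(\sqrt{C\log C})$ in polynomial time, while a factor $C^{1/2-\varepsilon}$ is NP-hard. These results answer two questions of Khim, Xu, and Singh. The guarantees and the limitations both carry over to class-weighted nearest neighbors.
\end{abstract}

\section{Introduction}

Product categorization, species recognition, and medical diagnosis all involve many classes of very different sizes. Classifiers for such problems are commonly judged by the macro-averaged F1 score, and they are commonly tuned through class weights. One estimates the conditional probability $\eta_c(x)$ of each class, chooses positive numbers $q_1,\dots,q_C$, and predicts a class that maximizes $q_c\eta_c(x)$. Logit adjustment is a rule of this form. In the population limit, so is any method that reweights the loss or resamples the data by class \citep{elkan,menon}.

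With two classes, a weighting is a threshold, and some threshold maximizes the F1 score. \citet{khim} developed the statistical theory of class-weighted $k$-nearest neighbors (kNN) for many classes, and they tuned the weights for macro-F1 by greedy search and grid search. They left open whether class weighting remains optimal beyond the binary case, and whether the best weights can be found when the number of classes is large.

We show that both answers are negative, and we measure by how much. Our main theorem gives the exact order of the worst-case score of the best weighting, for every Bayes score $F$ and every imbalance ratio $\rho$. Weighting can lose a factor $\log(1/F)$ on perfectly balanced data. The loss then grows like $\log\rho$ until the score has fallen to $F^2/\log(1/F)$, and it never grows further. When $F$ is close to one, the price is exactly a factor of two in the error. Without a bound on the imbalance, both guarantees are attained by random weights that ignore the data. Finally, the polynomial-time approximation factor for the best weighting is $C^{1/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

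The loss arises because the single number $q_c$ has two jobs. It decides how small $\eta_c(x)$ may be before class $c$ is no longer predicted, and it decides whether $c$ beats its rivals. Our hard distributions put these jobs in conflict. Our algorithm uses heavy-tailed random weights for the first job and a convex program for the second.

Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:main} the main results. Section~\ref{sec:knn} applies them to nearest neighbors, and Section~\ref{sec:examples} contains two examples. Section~\ref{sec:opt} treats computation, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\subsection{Related Work}

For binary F1, the optimal threshold is half of the optimal score \citep{zhao,lipton}, and \citet{chzhen} gives minimax rates. \citet{singh} treat general binary metrics, and \citet{xu} study the effect of misspecified weights on weighted risk.

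For multiclass metrics, Bayes classifiers are cost-sensitive rules under mild conditions \citep{narasimhan15,wang}. These rules are sometimes called weighted classifiers, but they use a full cost matrix. For macro-averaged metrics they maximize an affine score $a_c\eta_c(x)+b_c$ \citep{schultheis}, whereas class weighting has no offsets $b_c$. It is also known that class weights reproduce only special cost matrices \citep{zhou}, and \citet{patel} report empirical gains over logit adjustment from a correction designed for macro-F1. Some loss is therefore to be expected. We know of no earlier result that determines its size.

\citet{narasimhan22} give efficient consistent algorithms for convex and ratio-of-linear losses. Macro-F1 is a sum of ratios, and so belongs to a class of objectives that is NP-hard in general \citep[see][]{kotlowski}. The closest earlier result on choosing class weights is that of \citet{bourke}, who prove that exactly optimal reweighting of a given score function for a cost matrix is NP-hard. Our result concerns approximation, has the optimal exponent, and holds when the scores are the true conditional probabilities.

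We borrow several tools. Random weights of the kind we use appear in rounding by exponential clocks \citep{buchbinder} and in priority sampling \citep{duffield}. Our convex program is modeled on programs for market and pacing equilibria \citep{eisenberg,conitzer}, and its monotonicity follows from the argument of \citet{topkis}. The factor of two is an analogue of the inequality of \citet{cover}.

\section{Setup}\label{sec:setup}

Let $P$ be the law of $(X,Y)$ on $\mathcal X\times[C]$. Write $\eta_c(x)=\Pp(Y=c\mid X=x)$ and $p_c=\Pp(Y=c)>0$. The \emph{imbalance ratio} is $\rho(P)=p_{\max}/p_{\min}$. We write $\E_X$ for expectation over $X$ alone. The letters $\gamma$ and $K$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Kb$.

\subsection{Class-Weighted Classifiers}

A classifier is a measurable map $h$ from $\mathcal X$ to the probability simplex, where $h_c(x)$ is the probability of predicting $c$ at $x$. For $q\in(0,\infty)^C$, let
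\[
\pi_q(x)=\max_c q_c\eta_c(x).
\]
We call $h$ \emph{$q$-weighted} if $h_c(x)>0$ implies $q_c\eta_c(x)=\pi_q(x)$, and \emph{class-weighted} if it is $q$-weighted for some $q$. Ties may thus be broken in any way, which strengthens our negative results. Our main algorithm needs only \emph{priority tie-breaking}: for each prediction, draw an ordering of the classes from a fixed law and output the first maximizer.

\subsection{Performance Measures}

Define the true positives $\TP_c(h)=\E_X[h_c\eta_c]$ and the predicted mass $m_c(h)=\E_X[h_c]$. The class-wise and macro-averaged F1 scores are
\[
\Fone_c(h)=\frac{2\,\TP_c(h)}{p_c+m_c(h)},\qquad \Fone(h)=\frac1C\sum_{c=1}^C\Fone_c(h).
\]
These are unchanged when $P$ is multiplied by a constant, so we leave masses unnormalized in our constructions. We compare
\[
F^*(P)=\sup_h\Fone(h)\qquad\text{with}\qquad W(P)=\sup_{h\text{ class-weighted}}\Fone(h).
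\]
The classifier $h_c\equiv p_c$ shows that $F^*\ge1/C$.

We also use the best score for a single class, $F_c^*=\sup_h\Fone_c(h)$. The inequality $\Fone_c(h)\ge2\theta$ is equivalent to $\E_X[h_c(\eta_c-\theta)]\ge\theta p_c$. This gives the known fact that $\theta_c=F_c^*/2$ is the root of
\begin{equation}\label{eq:threshold}
\E_X(\eta_c-\theta_c)_+=\theta_cp_c,
\end{equation}
and that $F_c^*$ is attained by predicting $c$ exactly on $\{\eta_c>\theta_c\}$.

\section{Main Results}\label{sec:main}

We first state the worst-case score of class weighting. We then describe the two choices of weights that attain it.

\subsection{The Worst-Case Score}

For $0<F\le1$ and $\rho\ge1$, define
\[
\omega(F,\rho)=\max\left\{\frac{F}{\log(e\rho/F)},\ \frac{F^2}{\log(e/F)}\right\}.
\]

\begin{theorem}\label{thm:main}
For all $0<F\le1$ and $\rho\ge1$,
\[
\gamma\,\omega(F,\rho)\ \le\ \inf\bigl\{W(P):F^*(P)\ge F,\ \rho(P)\le\rho\bigr\}\ \le\ K\,\omega(F,\rho).
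\]
The infimum is over all numbers of classes and all distributions. The upper bound is witnessed by distributions with finite support.
\end{theorem}

The guarantee needs no smoothness or margin condition and does not depend on $C$. The upper bound applies to weights chosen with full knowledge of $P$, so more data and better search cannot overcome it.

\subsection{Random Weights}

The second term of $\omega$ is attained without any tuning.

\begin{theorem}\label{thm:random}
Let $U_1,\dots,U_C$ be independent and uniform on $(0,1)$, and let $h$ be $q$-weighted with $q_c=1/U_c$. For every $P$ and every class $c$,
\[
1-\E\,\Fone_c(h)\le2(1-F_c^*)\qquad\text{and}\qquad \E\,\Fone_c(h)\ge\gamma\,\frac{(F_c^*)^2}{\log(e/F_c^*)}.
\]
The same inequalities hold with $\Fone$ and $F^*$ in place of $\Fone_c$ and $F_c^*$. In particular,
\[
1-W(P)\le2\,(1-F^*(P)).
\]
The constant $2$ in the last inequality cannot be lowered, even when $\rho(P)=1$.
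\end{theorem}

\subsection{Fitted Weights}

For the first term of $\omega$, we use random weights only as lower limits. The upper limits are inverse class frequencies.

\begin{algo}\label{alg}
Draw independent standard exponential variables $E_c$, and set $w_c=1/E_c$. For each integer power of two $r$ between $p_{\min}$ and $800\,C\log(400C)$, do the following.
\begin{enumerate}
\item Let $q(r)$ be the solution of
\begin{equation}\label{eq:program}
\text{minimize}\quad \E_X\log\pi_q(X)+r\sum_c\frac1{q_c}\qquad\text{subject to}\quad w_c\le q_c\le\max\{w_c,\,r/p_c\}.
\end{equation}
\item Let $h^r$ be a $q(r)$-weighted classifier with priority tie-breaking such that $m_c(h^r)\le r/q_c(r)$ whenever $q_c(r)>w_c$.
\end{enumerate}
Return the classifier with the largest score among the $h^r$ and one draw from Theorem~\ref{thm:random}.
\end{algo}

There are $O(\log(2C\rho))$ programs, each strictly convex in the $C$ variables $\log q_c$. Lemma~\ref{lem:kkt} shows that the second step is always possible.

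\begin{theorem}\label{thm:fitted}
For every $P$, the output $h$ of Algorithm~\ref{alg} satisfies $\E\,\Fone(h)\ge\gamma\,\omega(F^*(P),\rho(P))$.
\end{theorem}

\begin{remark}
For each class, the intersection over union (IoU) and the $F_\beta$ score with fixed $\beta$ are within constant factors of $\Fone_c$. Our statements about orders of magnitude therefore hold for mean IoU and macro-$F_\beta$ as well. The factor of two also holds for mean IoU. Indeed, $1-\mathrm{IoU}_c=2s/(1+s)$ with $s=1-\Fone_c$, and this function is increasing, concave, and zero at zero.
\end{remark}

\section{Application to Nearest Neighbors}\label{sec:knn}

Let $\hat\eta_c(x)$ be the fraction of label $c$ among the $k$ nearest neighbors of $x$ in a sample of size $n$. A \emph{class-weighted kNN classifier} predicts a maximizer of $q_c\hat\eta_c(x)$. Define the uniform error $\mathcal U=\max_c\sup_x|\hat\eta_c(x)-\eta_c(x)|$.

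To fit the weights, take $N$ further unlabeled points. Let $\hat P$ have their empirical law as its marginal and $\hat\eta$ as its regression function. Run Algorithm~\ref{alg} on $\hat P$, and let $\hat h$ be the kNN classifier with the resulting weights and law of orderings. If some class has probability zero under $\hat P$, use unit weights.

\begin{theorem}\label{thm:knn}
\begin{enumerate}
\item[(a)] For every $P$,
\[
\E\,\Fone(\hat h)\ge\gamma\,\omega(F^*(P),\rho(P))-\frac{K}{p_{\min}}\Bigl(\E\,\mathcal U+\sqrt{C/N}\Bigr).
\]
\item[(b)] Let $P$ have finite support and let $\varepsilon>0$. There is a distribution $P'$ with $X$ uniform on $[0,1]$, an infinitely differentiable regression function, the same class probabilities as $P$, and $F^*(P')\ge F^*(P)-\varepsilon$, for which the following holds. If $k/n\to0$ and $k/\log n\to\infty$, then with probability tending to one every class-weighted kNN classifier has score at most $W(P)+\varepsilon$ under $P'$.
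\end{enumerate}
\end{theorem}

Suppose that $X$ has a density bounded below on $[0,1]^d$ and that $\eta$ is $\alpha$-H\"older with $\alpha\le1$. By Theorem~3 and Corollary~3 of \citet{khim}, $\mathcal U\to0$ in probability for $k$ as in (b), and $\E\,\mathcal U=O((\log n/n)^{\alpha/(2\alpha+d)})$ for a suitable $k$. Thus $\omega$ is also the order of the worst-case limiting score of optimally weighted kNN on smooth problems.

\begin{remark}
Under $P'$, the unweighted $1$-nearest neighbor rule has $\TP_c\to\E_X\eta_c^2$ and $m_c\to p_c$ in probability. For any $h$, the Cauchy--Schwarz inequality gives $\E_X\eta_c^2/p_c\ge\TP_c(h)^2/(p_cm_c(h))\ge\Fone_c(h)^2$. The limiting score of this rule is therefore at least $F^*(P')^2$. By Theorems~\ref{thm:main} and~\ref{thm:knn}(b), it can beat every weighting of the consistent kNN estimate by an arbitrarily large factor.
\end{remark}

\section{Two Examples}\label{sec:examples}

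\paragraph{Three classes.} Class $1$ has a point of mass $10$ where $\eta_1=1$. Classes $2$ and $3$ have such points of very large mass, so their scores are close to one. Three more points have mass one and regression vectors
\[
(0.5,\,0.5,\,0),\qquad(0.5,\,0,\,0.5),\qquad(0.4,\,0.3,\,0.3).
\]
Predicting class $1$ at the first two of these gives $\Fone_1=110/117>0.94$. A weighted classifier that does so with positive probability at both has $q_1\ge\max\{q_2,q_3\}$, so it predicts class $1$ at the third as well. Hence every weighted classifier has $\Fone_1\le\max\{15/16,\,57/61\}<0.938$, and $W<F^*$.

\paragraph{The factor of two.} Take $N^2$ groups of $N$ classes. Each class has a point of mass one where $\eta_c=1$. Each group has a shared point of mass $1/N$ where the label is uniform on the group. Sending all shared points to one fixed class gives
\[
0<1-F^*\le\tfrac12N^{-2}+N^{-3}.
\]
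A weighted classifier must assign each shared point within its own group. It errs there with probability $1-1/N$, and each error is both a false negative and a false positive in the group. Now $1-\Fone_c$ is the mass of false negatives and false positives divided by $p_c+m_c=2+O(1/N)$. Hence $1-W=(1+o(1))N^{-2}$. This proves the last claim of Theorem~\ref{thm:random}.

\section{Optimization}\label{sec:opt}

We now ask how well the best weights can be found. The input is a finite table of the rational probabilities $\Pp(X=x,Y=c)$, so there is no statistical error.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm returns a class-weighted classifier with expected score at least $\gamma F^*(P)/\sqrt{C\log(eC)}$, and hence at least $\gamma W(P)/\sqrt{C\log(eC)}$.
\item[(b)] For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $W(P)$ within a factor $C^{1/2-\varepsilon}$. The same holds for the factor $(\log(e\rho(P)))^{1-\varepsilon}$.
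\end{enumerate}
\end{theorem}

Part (b) applies to every polynomial-time method of tuning weights, including greedy coordinate search with polynomially many steps. It also shows that the factor $\log\rho$ in Theorem~\ref{thm:fitted} is essentially unavoidable for efficient algorithms, even when they are compared only with the best weighting.

\section{Discussion}\label{sec:disc}

Class weighting always retains a fraction of the Bayes macro-F1 score that does not depend on the number of classes. That fraction can be small, however, and it shrinks as the imbalance grows. In our hard distributions, per-class thresholds do far better than any weights, which is a reason to tune offsets together with weights.

These are worst-case results, and we have not optimized the constants in Theorem~\ref{thm:main}. We do not know the exact worst-case value of $W$ at intermediate scores such as $F=1/2$, or the sharp replacement for the factor of two when $C$ is fixed. Natural conditions on $\eta$ under which weighting loses only a constant factor would also be useful.

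\appendix

\section{Proof of Theorem~\ref{thm:random}}

Fix $c$. Let $\nu=\eta_cP_X/p_c$ be the law of $X$ given $Y=c$, and put $z=(1-\eta_c)/\eta_c$. Ties have probability zero at each $x$, so we may ignore them. Let $I(x)$ indicate that $c$ is predicted at $x$. It vanishes where $\eta_c(x)=0$. Elsewhere,
\begin{equation}\label{eq:win}
1-uz(x)\ \le\ \E[I(x)\mid U_c=u]=\prod_{j\ne c}\Bigl(1-\frac{u\eta_j(x)}{\eta_c(x)}\Bigr)_+\ \le\ e^{-uz(x)}.
\end{equation}
With $T=\int I\,d\nu$ and $V=\int zI\,d\nu$, we have $m_c/p_c=T+V$ and $\Fone_c(h)=2T/(1+T+V)$.

Write $\theta=F_c^*/2$ and $S=\{\eta_c>\theta\}$, and set
\[
R=\nu(S),\qquad B=\int_Sz\,d\nu,\qquad D=1+R+B,\qquad A=\int_SI\,d\nu.
\]
Then $A\le\min\{T,R\}$. By \eqref{eq:threshold}, $\theta=R/D$. In particular $R\ge\theta$, and $Rz\le1+B$ on $S$.

\paragraph{The factor of two.} The inequality $1/y\ge(2D-y)/D^2$ gives
\[
\Fone_c(h)\ge\frac{2A}{1+R+V}\ge\frac{2}{D^2}\bigl[(1+R+2B)A-RV\bigr].
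\]
Let $g(x)=\E I(x)$. Integrating \eqref{eq:win} over $u$ gives $g\ge1-z/2$ and $gz\le1$. We use the first bound on $S$, where the coefficient of $g$ is positive, and the second bound off $S$. Together with $R\int_Sz^2d\nu\ge B^2$, this yields
\begin{align*}
D^2\,\E\,\Fone_c(h)&\ge2\int_S(1+R+2B-Rz)(1-z/2)\,d\nu-2R(1-R)\\
&\ge4R^2+RB-B-B^2\\
&=D(4R-D)+(1-R)(1-R+B).
\end{align*}
Hence $\E\,\Fone_c(h)\ge4R/D-1=2F_c^*-1$.

\paragraph{Small scores.} Put $\lambda=\log(e/\theta)$ and $\tau=\theta/(8\lambda)$. Condition on $U_c=u\in[\theta/4,\theta/2]$. On $S$ we have $uz\le1/2$, so $A$ has conditional mean at least $R/2$. Since $A\le R$, we have $A\ge R/4\ge\tau$ with conditional probability at least $1/3$.

Let $Q=\int_{\{\eta_c<\tau\}}(I/\eta_c)\,d\nu$. The function $s\mapsto se^{-us}$ decreases for $s\ge1/u$, and $\tau\le u$. So \eqref{eq:win} bounds the conditional mean of $Q$ by
\[
e^{u}e^{-u/\tau}/\tau\le8e^{-7/4}\theta\lambda\le2.
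\]
By Markov's inequality, $Q>12$ with conditional probability at most $1/6$. Thus $T\ge\tau$ and $Q\le12$ hold together with conditional probability at least $1/6$. Since $m_c/p_c\le T/\tau+Q$, on this event
\[
\Fone_c(h)\ge\frac{2T}{13+T/\tau}\ge\frac\tau7.
\]
Therefore $\E\,\Fone_c(h)\ge(\theta/4)(1/6)(\tau/7)=\theta^2/(1344\lambda)$.

Finally, $F^*\le C^{-1}\sum_cF_c^*$, and $s^2/\log(e/s)$ is increasing and convex on $(0,1]$. Averaging over $c$ gives the bounds for $\Fone$. Sharpness was shown in Section~\ref{sec:examples}.\qed

\section{Proof of Theorem~\ref{thm:fitted}}

By Theorem~\ref{thm:random}, it suffices to obtain the first term of $\omega$. Let $Z=\pi_w$, and note that $\pi_{q(r)}\ge Z$. For fixed $x$, the variable $1/Z(x)=\min_cE_c/\eta_c(x)$ is standard exponential, because $\sum_c\eta_c(x)=1$. For every $r>0$, let $q(r)$ solve \eqref{eq:program}, and define
\[
R_r=\frac1r\,\E_X\bigl[\pi_{q(r)}\ind\{\pi_{q(r)}>Z\}\bigr],\qquad G_r=\frac1r\,\E_X\log\frac{\pi_{q(r)}}{Z}.
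\]
We show that the score of $h^r$ controls $R_r$ and that $R_r$ controls $G_r$ in expectation. We then sum over $r$ and compare with a nearly optimal classifier.

\subsection{Properties of the Convex Program}

\begin{lemma}\label{lem:kkt}
The classifier $h^r$ of Algorithm~\ref{alg} exists, and $\sum_c\Fone_c(h^r)\ge R_r$.
\end{lemma}

\begin{proof}
Write $q=q(r)$ and $y=\log q$. The function $\varphi(y)=\E_X\max_c(y_c+\log\eta_c)$ is finite and convex. For an ordering $\sigma$, let $m^\sigma$ be the vector of predicted masses of the $q$-weighted classifier that breaks ties by $\sigma$. The derivative of $\varphi$ in direction $d$ is the expectation of the largest $d_c$ among the maximizing classes. This equals $\max_\sigma\langle d,m^\sigma\rangle$, the maximum being attained by sorting $d$. So $\partial\varphi(y)$ is the convex hull of the $m^\sigma$. The optimality condition for \eqref{eq:program} supplies $m\in\partial\varphi(y)$ with $m_c\le r/q_c$ whenever $q_c>w_c$. The corresponding law of orderings defines $h^r$.

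If $q_c>w_c$, the upper constraint also gives $p_c\le r/q_c$. Hence $\Fone_c(h^r)\ge q_c\TP_c(h^r)/r=\E_X[h^r_c\pi_q]/r$. Where $\pi_q>Z$, every maximizing class has $q_c>w_c$. Summing over these classes completes the proof.
\end{proof}

\begin{lemma}\label{lem:mono}
Every coordinate of $q(r)$ is nondecreasing in every coordinate of $w$.
\end{lemma}

\begin{proof}
Let $q$ and $q'$ be the solutions for $w\le w'$, and let $\Psi$ be the objective in \eqref{eq:program}. Then $q\wedge q'$ is feasible for $w$, and $q\vee q'$ is feasible for $w'$. Since $\pi_{q\vee q'}=\pi_q\vee\pi_{q'}$ and $\pi_{q\wedge q'}\le\pi_q\wedge\pi_{q'}$,
\[
\Psi(q\wedge q')+\Psi(q\vee q')\le\Psi(q)+\Psi(q').
\]
As $\Psi(q\vee q')\ge\Psi(q')$, we get $\Psi(q\wedge q')\le\Psi(q)$. Uniqueness gives $q\wedge q'=q$.
\end{proof}

The next lemma is the main step. Monotonicity lets us handle the dependence of the fitted weights on $w$.

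\begin{lemma}\label{lem:over}
$\E G_r\le\E R_r$.
\end{lemma}

\begin{proof}
Fix $x$ and write $\pi=\pi_{q(r)}(x)$ and $Z=Z(x)$. Let $A=1/Z$ and $E_c^\circ=E_c-A\eta_c(x)$. By the memoryless property, the vector $E^\circ$ is independent of the standard exponential variable $A$. Condition on $E^\circ$, and let $\psi(a)$ be the value of $1/\pi$ when $A=a$. Then $\psi(a)\le a$. Increasing $a$ does not increase any $w_c$, so $\psi$ is nondecreasing by Lemma~\ref{lem:mono}.

Let $D=\{s:\psi(s)<s\}$. If $\psi(a)<s<a$, then $\psi(s)\le\psi(a)<s$, so $s\in D$. Therefore
\begin{align*}
\E[\log(\pi/Z)\mid E^\circ]&=\int_0^\infty e^{-a}\int_{\psi(a)}^a\frac{ds}{s}\,da
\le\int_0^\infty e^{-a}\int_0^a\ind_D(s)\frac{ds}{s}\,da\\
&=\int_D\frac{e^{-s}}{s}\,ds=\E[Z\ind\{\pi>Z\}\mid E^\circ].
\end{align*}
Bound $Z$ by $\pi$, and integrate over $E^\circ$ and $x$.
\end{proof}

\subsection{Summing over Scales}

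Let $\bar q_c(r)=\max\{w_c,r/p_c\}$, and define
\[
V(r)=G_r+\sum_c\Bigl(\frac1{q_c(r)}-\frac1{\bar q_c(r)}\Bigr)\ge0.
\]
This is the optimal value of \eqref{eq:program}, divided by $r$ and shifted by a term that does not depend on $q$. Substituting any feasible vector for $q(r)$ therefore gives an upper bound on $V(r)$.

\begin{lemma}\label{lem:tele}
Let $\mathcal A_r=\{c:q_c(r)\le r/(2p_c)\}$. For all $r>0$ and $\kappa\ge1$,
\[
\sum_{c\in\mathcal A_r}\frac{p_c}{r}\le G_r+V(r)-V(r/2)\qquad\text{and}\qquad\E V(r)\le\frac{\log\kappa}{r}+\frac C\kappa.
\]
\end{lemma}

\begin{proof}
The vector $q(r)\wedge\bar q(r/2)$ is feasible at scale $r/2$ and is at most $q(r)$. Hence
\[
V(r/2)-V(r)\le G_r+\sum_c\left[\Bigl(\frac1{q_c(r)}-\frac1{\bar q_c(r/2)}\Bigr)_+-\Bigl(\frac1{q_c(r)}-\frac1{\bar q_c(r)}\Bigr)\right].
\]
Every bracket is nonpositive. For $c\in\mathcal A_r$ we have $w_c\le r/(2p_c)$, so $\bar q_c(r/2)=r/(2p_c)$ and $\bar q_c(r)=r/p_c$. The bracket is then at most $-p_c/r$, which proves the first claim.

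For the second, substitute $q=(\kappa w)\wedge\bar q(r)$. It satisfies $\pi_q\le\kappa Z$ and $1/q_c-1/\bar q_c(r)\le E_c/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
Fix a classifier $f$ with $F=\Fone(f)\ge F^*/2\ge1/(2C)$. Put $t_c=\Fone_c(f)/2$ and $\mathcal S=\{c:t_c\ge F/4\}$, so that $\sum_{c\in\mathcal S}t_c\ge CF/4$. Since $\E_X[f_c(\eta_c-t_c)]=t_cp_c$, for each $c\in\mathcal S$ there is a function $f'_c$ with
\[
0\le f'_c\le f_c\ind\{\eta_c>t_c\}\qquad\text{and}\qquad\E_X[f'_c\eta_c]=t_cp_c.
\]
The random variable $\xi_c=\E_X[f'_c\eta_c\ind\{Z\le1\}]/(t_cp_c)$ lies in $[0,1]$ and has mean $1/e$.

Set $\kappa=200/F$, and let $r^*$ be the least power of two that is at least $p_{\max}\kappa\log\kappa$. Let $\mathcal R$ be the set of powers of two in $[p_{\min},r^*]$. The algorithm tries all of them, and $|\mathcal R|\lesssim\log(e\rho(P)/F)$. For $c\in\mathcal S$, let $r_c\in\mathcal R$ be the power of two in $[2p_c/t_c,4p_c/t_c)$. There are two cases.

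If $c\in\mathcal A_{r_c}$, then $t_c\xi_c\le4p_c/r_c$. Summing Lemma~\ref{lem:tele} over $\mathcal R$ shows that these classes contribute at most $4\sum_{r\in\mathcal R}G_r+4V(r^*)$ to $\sum_{c\in\mathcal S}t_c\xi_c$.

Otherwise $q_c(r_c)>r_c/(2p_c)\ge1/t_c$. Where $f'_c>0$ and $Z\le1$, we then have $\pi_{q(r_c)}\ge r_c\eta_c/(2p_c)>1\ge Z$. Thus
\[
\frac1{r_c}\E_X\bigl[f'_c\,\pi_{q(r_c)}\ind\{\pi_{q(r_c)}>Z\}\bigr]\ge\frac{t_c\xi_c}{2}.
\]
Since $\sum_cf'_c\le1$, these classes contribute at most $2\sum_{r\in\mathcal R}R_r$.

As $p_{\max}\ge1/C$, Lemma~\ref{lem:tele} gives $\E V(r^*)\le2C/\kappa=CF/100$. Taking expectations and using Lemma~\ref{lem:over},
\[
\frac{CF}{4e}\le6\sum_{r\in\mathcal R}\E R_r+\frac{CF}{25}.
\]
So some $r\in\mathcal R$ has $\E R_r\ge CF/(120|\mathcal R|)$, and Lemma~\ref{lem:kkt} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The function $\omega$ is nondecreasing in $F$ and nonincreasing in $\rho$, so the lower bound follows from Theorem~\ref{thm:fitted}. For the upper bound we may assume that $F$ is below a small universal constant, since otherwise the bound $W\le1$ suffices.

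The construction arranges classes in chains. To be predicted on its useful points, a class needs twice the weight of each predecessor in its chain. A larger weight then forces it to be predicted on a large set where its conditional probability is small.

\subsection{The Construction}

Let $t\le2^{-256}$, and let $L$ be an integer with $1\le L\le1/(8t)$. Let $J\ge1$ be the largest integer with $2^J\le\log_2(1/t)/128$. For integers $|j|\le J$, set
\[
a_j=2^{-J-j}t,\qquad N_j=8\cdot2^{J-|j|},\qquad Q_j=2^{(2|j|+1)N_j},
\]
and fix numbers $2\ge\kappa_{-J}>\dots>\kappa_J\ge1$. Also set $a_{J+1}=t^3$ and $Q_{J+1}=1$, so that $a_j$ decreases in $j$. Define $b_{-J}=t$ and $b_j=Q_j\sum_{i<j}b_i$ for $-J<j\le J+1$. Since $\sum_{|j|\le J}(2|j|+2)N_j\le112\cdot2^J$,
\[
b:=\sum_jb_j=t\prod_{j>-J}(1+Q_j)\le t\,2^{113\cdot2^J}\le\tfrac12.
\]

Let $M=16\cdot8^J$. There are $M+1$ \emph{background classes}. Each is the \emph{guard} of $\lceil t^{-3}\rceil$ chains, so there are $H=(M+1)\lceil t^{-3}\rceil\le t^{-4}$ chains. A chain consists of $L$ new classes, which we index by $v=1,\dots,L$. Put $\sigma_v=(t^4/4)^v$. Class $v$ of a chain with guard $g$ owns the following points.
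\begin{itemize}
\item \emph{Type $j$, for $|j|\le J$.} There is one point for each set $S$ of $N_j$ background classes other than $g$. These points share the mass $\sigma_vb_j/a_j$ equally. At each of them,
\[
\eta_v=a_j,\qquad\eta_u=2\kappa_ja_j\ \text{ for $u<v$ in the chain},\qquad\eta_g=\frac{\kappa_ja_j}{8t}.
\]
These values sum to at most $3/4$. The remainder is spread equally over $S$.
\item \emph{Type $J+1$.} There is one point, of mass $\sigma_vb_{J+1}/t^3$, with $\eta_v=t^3$ and $\eta_g=1-t^3$.
\end{itemize}

Label $v$ has mass $\sigma_vb_j$ on its own points of type $j$. On points owned by other classes it has mass at most $4b\sum_{v'>v}\sigma_{v'}\le t^4\sigma_v$. Thus $t\sigma_v\le p_v\le\sigma_v$.

Consider the classifier that predicts each chain class on its own points of type $-J$, and a background class everywhere else. It has $\TP_v=t\sigma_v$ and $m_v=\sigma_v$, so
\begin{equation}\label{eq:good}
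\Fone_v\ge t\quad\text{for every chain class }v.
\end{equation}

\subsection{Bounding All Weighted Classifiers}

\begin{lemma}\label{lem:chains}
For every class-weighted classifier, the sum of $\Fone_v$ over all $HL$ chain classes is at most $KHt/\log(1/t)$.
\end{lemma}

\begin{proof}
Fix a $q$-weighted classifier. Sort the background classes by increasing weight, and let $n(g)\in\{0,\dots,M\}$ be the number that precede $g$. Let $k(g)$ be the least integer $k\ge0$ with $n(g)\ge4^{-k}M$, or infinity if there is none. For $1\le k\le J+1$, the fraction of guards with $k(g)\ge k$ is at most $4^{1-k}$.

Fix a chain with guard $g$. Call $v$ \emph{live} if it is predicted with positive probability at one of its own points of type at most $J$. A live class has $q_v\ge q_g/(8t)$, and $q_v\ge2q_u$ for all $u<v$. Number the live classes $i=0,1,\dots$ along the chain. Live class number $i$ then satisfies
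\begin{equation}\label{eq:growth}
q_v\ge2^iq_g/(8t).
\end{equation}

Let $T_{v,j}$ be the part of $\TP_v$ collected on the points of type less than $j$ that $v$ owns. Then $\TP_v\le T_{v,j}+a_jm_v+t^3p_v$, and $t^3\le a_j$, so
\begin{equation}\label{eq:split}
\Fone_v\le4a_j+\frac{2T_{v,j}}{p_v+m_v}.
\end{equation}
In particular, $\Fone_v\le4t$ always, and $\Fone_v\le4t^3$ if $v$ is not live. Put $I=\lceil\log_2(8/t^2)\rceil\lesssim2^J$.

\emph{Claim.} Live class number $i$ has $\Fone_v\le6a_j$ in each of the following cases:
\[
\text{(i) }\ k(g)\le|j|\le J\text{ and }i\ge j+|j|;\qquad\text{(ii) }\ j=J+1\text{ and }i\ge I.
\]

By \eqref{eq:split} we may assume $T_{v,j}>0$. It suffices to show that $v$ is the unique maximizer on at least a fraction $1/Q_j$ of its own points of type $j$. Indeed, we then have $a_jm_v\ge\sigma_vb_j/Q_j\ge T_{v,j}$. In case (ii), \eqref{eq:growth} gives $q_vt^3\ge q_g$, which is enough.

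In case (i), $v$ is a maximizer at one of its own points of some type $j'<j$. Since $\kappa_j<\kappa_{j'}$, it strictly beats $g$ and all $u<v$ at each of its points of type $j$. By \eqref{eq:growth}, $q_va_j\ge q_g/N_j$. So $v$ also strictly beats every member of $S$, provided that they all precede $g$. We have $n(g)\ge4^{-|j|}M\ge2N_j$, so the fraction of such sets $S$ is
\[
\binom{n(g)}{N_j}\Big/\binom{M}{N_j}\ge\Bigl(\frac{n(g)}{2M}\Bigr)^{N_j}\ge\frac1{Q_j}.
\]
This proves the claim.

We now sum over the chain. Classes that are not live, or are live with $i\ge I$, contribute at most $6Lt^3\le t^2$. If $k(g)>J$, the other classes contribute at most $4tI$. If $k=k(g)\le J$, apply the claim with $j=-k$ when $i<2k$, and with $j=\min\{\lfloor i/2\rfloor,J\}$ when $2k\le i<I$. The other classes then contribute at most
\[
6t2^{-J}\bigl(2k2^k+4+I2^{-J}\bigr).
\]
Averaging over the guards, the mean contribution of a chain is at most a constant times
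\[
t^2+tI4^{-J}+t2^{-J}\Bigl(1+\sum_{k\ge1}k2^k4^{-k}\Bigr)\lesssim\frac{t}{\log(1/t)}.\qedhere
\]
\end{proof}

\subsection{Choosing the Parameters}

\paragraph{Large imbalance.} Suppose that $\rho\ge(2F)^{-10}$. Take $t=2F$ and
\[
L=\left\lfloor\min\left\{\frac1{8t},\ \frac{\log\rho}{10\log(1/t)}\right\}\right\rfloor\ge1.
\]
The points of one chain have total mass at most $t^{-3}\sum_v\sigma_v\le1$. Every class has mass at least $t\sigma_L\ge t^{5L+1}$. Hence $\rho(P)\le t^{-5L-5}\le\rho$.

The number of classes is $C=HL+M+1\le2HL$, so \eqref{eq:good} gives $F^*\ge t/2=F$. The scores of the background classes sum to at most $M+1\le Ht^3$. By Lemma~\ref{lem:chains},
\[
W(P)\lesssim\frac{t}{L\log(1/t)}\lesssim\max\left\{\frac{t^2}{\log(1/t)},\ \frac{t}{\log\rho}\right\}\lesssim\omega(F,\rho).
\]

\paragraph{Small imbalance.} If $\rho<(2F)^{-10}$, it suffices to find $P$ with $\rho(P)=1$, $F^*\ge F$, and $W\lesssim F/\log(1/F)$. Take $t=F^{1/5}$ and $L=1$. All chain classes have the same mass $p=\sigma_1b$, and the total mass is at most $Hp/t^3$.

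For each background class, add a point carrying only that label, so that the mass of the class is rounded up to a multiple of $p$. Then split the class into clones of mass $p$, which share its conditional probability equally at every point. There are now at most $3H/t^3$ classes. Finally, add one point whose label is uniform on new classes of mass $p$ each, so that $C=\lfloor H/t^4\rfloor$. The result has $\rho(P)=1$, and \eqref{eq:good} gives $F^*\ge Ht/C\ge F$.

Take a weighted classifier for this distribution and merge each family of clones. On the original points this gives a weighted classifier: the weight of a family is its largest clone weight divided by its size. So Lemma~\ref{lem:chains} still bounds the chain classes. The members of a family have identical regression functions, so their true positives sum to at most $p$ and their scores sum to at most $2$. The same holds for the classes added last. Therefore
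\[
W(P)\le\frac{KHt/\log(1/t)+2(M+2)}{C}\lesssim\frac{F}{\log(1/F)}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:knn}}

\paragraph{Part (a).} Condition on the labeled sample. Let $\mathcal H$ consist of all class-weighted kNN classifiers with priority tie-breaking, together with one fixed classifier whose score is at least $F^*/2$. Let $\delta p_{\min}$ be the supremum, over $c$ and $h\in\mathcal H$, of the absolute differences between the values of $p_c$, $m_c(h)$, and $\TP_c(h)$ under $P$ and under $\hat P$.

For a fixed ordering, class $c$ is predicted on the subset of $\{\hat\eta_c>0\}$ cut out by weak or strict upper bounds on the $C-1$ ratios $\hat\eta_j/\hat\eta_c$. These sets have VC dimension at most $C-1$, so their Rademacher complexity on $N$ points is at most $K\sqrt{C/N}$ \citep[Section~8.3]{vershynin}. By contraction, the same bound holds after multiplying their indicators by $\hat\eta_c$. Mixing over orderings does not increase the deviations. By McDiarmid's inequality, maximizing over $c$ adds at most $K\sqrt{\log(2C)/N}$. Replacing $\hat\eta_c$ by $\eta_c$ adds at most $\mathcal U$. Hence
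\[
\E\delta\lesssim\bigl(\E\,\mathcal U+\sqrt{C/N}\bigr)/p_{\min}.
\]

Suppose that $\delta\le F^*/16$. The scores of each $h\in\mathcal H$ under $P$ and $\hat P$ differ by at most $4\delta$, so $F^*(\hat P)\ge F^*/4$. Also $\rho(\hat P)\le2\rho(P)$. By Theorem~\ref{thm:fitted}, the mean of $\Fone(\hat h)$ over the randomness of the algorithm is at least $\gamma\,\omega(F^*,\rho(P))-16\delta$, where we may take $\gamma\le1$. If $\delta>F^*/16$, this bound is negative and holds trivially. Taking expectations proves (a).

\paragraph{Part (b).} We first show that approximate ties give no extra power on a finite support. Let $\mathcal A$ be a set of pairs $(x,c)$ with $\eta_c(x)>0$. For $\xi\ge0$, consider the following system in $y\in\mathbb R^C$:
\begin{equation}\label{eq:diff}
y_c-y_j\ge\log\frac{\eta_j(x)}{\eta_c(x)}-\xi\qquad\text{for all }(x,c)\in\mathcal A\text{ and all $j$ with }\eta_j(x)>0.
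\end{equation}
It is feasible exactly when the right-hand sides have a nonpositive sum around every simple cycle of constraints. There are finitely many sets $\mathcal A$ and finitely many cycles. Hence there is $\xi>0$, depending only on $P$, such that feasibility at $\xi$ implies feasibility at $0$.

Represent the points of $P$ by intervals of $[0,1]$ whose lengths are their probabilities. Extend the resulting step function $\eta$ periodically, and convolve it with a smooth probability density supported on $[-s,s]$. This defines $P'$. It has the same class probabilities as $P$, and $F^*(P')\ge F^*(P)-O(s)$, with constants depending on $P$.

Let $\Omega$ be the set of points farther than $2s$ from all endpoints of the intervals. With probability tending to one, all $k$ neighbors of every point lie within distance $s$ of it. Moreover $\mathcal U\to0$ in probability. Thus, on $\Omega$, we have $\hat\eta_c=0$ where $\eta_c=0$, and $\hat\eta_c/\eta_c\in[e^{-\xi/2},e^{\xi/2}]$ elsewhere, with probability tending to one.

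On this event, take any class-weighted kNN classifier, with weights $q$. Average its predictions over the part of each interval that lies in $\Omega$. This gives a classifier $h$ for $P$ whose score is within $O(s)$ of the original one. The vector $y=\log q$ satisfies \eqref{eq:diff} for $\mathcal A=\{(x,c):h_c(x)>0\}$. The system is therefore feasible at $0$, so $h$ is class-weighted and has score at most $W(P)$. Choosing $s$ small proves (b).\qed

\section{Proof of Theorem~\ref{thm:hard}}

\paragraph{Part (a).} Solve the linear program that maximizes $\sum_c\TP_c(h)$ subject to $\TP_c(h)\ge p_c^2$ for all $c$. It is feasible, by taking $h_c\equiv p_c$. By duality, there are multipliers $\lambda_c\ge0$ such that the solution maximizes $\sum_c(1+\lambda_c)\TP_c$ over all classifiers. The solution is therefore $(1+\lambda)$-weighted. By the Cauchy--Schwarz inequality,
\[
\sum_c\Fone_c(h)\ge\sum_c\frac{2p_c^2}{p_c+m_c(h)}\ge1.
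\]
Return the better of this classifier and the one in Theorem~\ref{thm:random}. Since $F^*\ge1/C$, the expected score is at least
\[
\max\left\{\frac1C,\ \frac{\gamma(F^*)^2}{\log(eC)}\right\}\ge\frac{\sqrt\gamma\,F^*}{\sqrt{C\log(eC)}}.
\]
Polynomially many bits of each $U_c$ determine all predictions, except with probability at most $1/(2C)$. Truncating the $U_c$ therefore affects only the constant.

\paragraph{Part (b).} For every $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $n$ vertices within a factor $n^{1-\varepsilon}$ \citep{zuckerman}. Given a graph on $[n]$ with $n\ge2$, put $t=1/(8n)$ and $\sigma_v=(t^4/4)^v$. The classes are the vertices of $n$ disjoint copies of the graph, together with a class $0$. Thus $C=n^2+1$. Each vertex $v$ of each copy owns two points.
\begin{itemize}
\item The point $x_v$ has mass $\sigma_v$. There $\eta_v=t$, and $\eta_u=2t$ for each neighbor $u<v$ in the same copy. The remainder, which is at least $3/4$, goes to class $0$.
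\item The point $x'_v$ has mass $\sigma_v/t^2$. There $\eta_v=t^3$ and $\eta_0=1-t^3$.
\end{itemize}
The table has polynomial size, and $\log\rho(P)\lesssim n\log n$. Label $v$ has mass at most $t^5\sigma_v$ outside its own points, so $2t\sigma_v\le p_v\le3t\sigma_v$. We claim that
\begin{equation}\label{eq:gap}
\alpha/16\le C\,W(P)\lesssim\alpha\log n.
\end{equation}

For the lower bound, give weight $1/t$ to a maximum independent set in each copy, and weight $1$ to all other classes. Each chosen $v$ is predicted at $x_v$ and not at $x'_v$. So $\TP_v\ge t\sigma_v$ and $m_v\le2\sigma_v$, which gives $\Fone_v\ge t/2$. These scores sum to at least $n\alpha t/2=\alpha/16$.

For the upper bound, fix a $q$-weighted classifier. If $v$ is never predicted at $x_v$, then $\TP_v\le t^3m_v+t^5\sigma_v$, so $\Fone_v\le3t^3$. If $q_v\ge q_0/t^3$, then $v$ is always predicted at $x'_v$, so $\Fone_v\le6t^3$. Every remaining vertex has $q_0/(2t)\le q_v<q_0/t^3$, and $q_v\ge2q_u$ for all its neighbors $u<v$. The remaining vertices with weight in one interval $[2^i,2^{i+1})$ thus form an independent set. There are $O(n\alpha\log n)$ remaining vertices in all. Each has $\Fone_v\le4t$, because $\eta_v\le2t$ everywhere. Hence
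\[
\sum_c\Fone_c\le1+6t^3n^2+O(tn\alpha\log n)\lesssim\alpha\log n.
\]

By \eqref{eq:gap}, approximating $W(P)$ within either factor in the theorem would approximate $\alpha$ within $n^{1-\varepsilon/2}$ for all large $n$. This is NP-hard.\qed

\end{document}
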